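# HOW INADMISSIBLE IS THE MLE OF CONSTRAINED BINOMIAL AND MULTINOMIAL PROPORTIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent multinomial samples with $k$ cells in all are observed, and the cell probabilities are known to lie in a compact convex set. We study the largest factor $\Lambda$ by which the squared Hellinger risk of the maximum likelihood estimator can be divided at all parameter values simultaneously. If every expected count is at least $\lambda>0$ and no cell probability varies by more than a factor $\kappa$ over the parameter space, then $\Lambda\le C(1+1/\lambda)\log^4(e\kappa)$, whatever the dimension and sample sizes. Without these conditions the worst case is of exact order $\sqrt k$, so Chatterjee's dimension-free theorem for normal means fails for count data. For fixed $\kappa\ge3$, the worst case is of order $\min\{\sqrt k,1+1/\lambda\}$. For $m$ binomial proportions in a convex subset of $[a,1-a]^m$, the worst case over constraints and sample sizes is of order $\min\{\sqrt m,1/a\}$. For one proportion in $[a,b]\subset(0,1)$ and quadratic loss, the best universal bound is 2.

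*AMS subject classifications:* 62C15, 62C10, 62F30, 62H17.

*Keywords and phrases:* Approximate admissibility, constrained parameter space, maximum likelihood estimator, multinomial distribution, stationary prior.

## 1. INTRODUCTION

A statistician who knows that a parameter obeys certain constraints will usually maximize the likelihood subject to them. The resulting estimator (the mle) is often inadmissible. This fact alone says little, since the possible improvement may be negligible or enormous. What matters is its size.

We consider this question for proportions. Convex constraints arise here from bounds, orderings, mixture models and randomized response. In Warner's [12] design, for instance, each observed proportion lies in an interval $[a,1-a]$, and several such proportions may be linked by further inequalities.

Charras and van Eeden [2] proved that the mle of a binomial proportion in $[a,b]\subset(0,1)$ is inadmissible, and Funo [6] treated restricted multinomial problems. Marchand and MacGibbon [8, Section 4.1] asked how serious this inadmissibility is, and gave dominating rules and numerical comparisons for one proportion.

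For a normal mean in a closed convex set, Chatterjee [3] showed that no estimator improves on the mle everywhere by more than a universal factor. Chen, Guntuboyina and Zhang [4] allowed convex penalties and placed the factor between 2 and about $1.65\times10^5$. Kur, Putterman and Rakhlin [7] gave a fixed point proof, together with weaker statements for least squares under other noise laws and random designs. Birgé and Massart [1] had earlier shown that minimum contrast estimators can have a suboptimal *maximum* risk, which does not imply that they can be beaten everywhere. We know of no counterpart of Chatterjee's theorem for the binomial or multinomial likelihood.

The setting is the following. There are $k$ cells, divided into groups. Group $g$ receives $n_g\ge1$ trials, each falling in one of its cells, and all $n=\sum n_g$ trials are independent. The parameter $\theta=(\theta_c)$ is the vector of expected counts, so a trial of group $g$ falls in its cell $c$ with probability $\theta_c/n_g$. One group gives a multinomial sample, and $m$ groups of two cells give $m$ binomial samples. We write $Z=(Z_1,\dots,Z_n)$ for the outcomes, $N=(N_c)$ for the counts, $P_\theta$ for the law of $Z$, and $\ell(\theta,Z)=\log P_\theta(Z)$.

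The parameter space $K$ is compact and convex and has more than one point. The mle $T(Z)$ is any maximizer of $\ell(\cdot,Z)$ over $K$, with ties broken in an arbitrary fixed way. Unless otherwise stated, the loss is
$$L(\theta,d)=\rho^2(\theta,d)=\sum_c(\sqrt{\theta_c}-\sqrt{d_c})^2,\qquad d\in[0,\infty)^k .$$
This is the squared Hellinger distance summed over trials, and $\rho$ is a metric. The risk of a rule $\delta$ is $R(\theta,\delta)$, and its integrated risk under a prior $\pi$ is $r(\delta,\pi)$. The **factor of inadmissibility** is
$$\Lambda=\sup\{A\ge1:\ \text{some }\delta\text{ has } A\,R(\theta,\delta)\le R(\theta,T)\text{ for all }\theta\in K\}. \tag{1.1}$$
Two features of $K$ will matter, the second being defined when the first is positive:
$$\lambda(K)=\min_{\theta\in K}\min_c\theta_c,\qquad \kappa(K)=\max_{\theta,\nu\in K}\max_c\theta_c/\nu_c .$$
The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to universal factors.

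Section 2 settles the case of one proportion and introduces the priors used throughout. Section 3 proves the main bound, $\Lambda\le C\varepsilon^{-4}(\kappa^\varepsilon+1/\lambda)$ for $\lambda>0$ and $0<\varepsilon\le1$, and the unconditional bound $\Lambda\le C\min\{n,\sqrt k\}$. Section 4 gives matching examples and deduces the exact orders. A discussion follows in Section 5, and the technical lemmas are proved in Section 6.

## 2. AN EXACT SOLUTION AND STATIONARY PRIORS

*2.1 One Proportion, Quadratic and Normalized Loss*

Draw a sample, replace the parameter by its estimate, and repeat. A stationary law of this Markov chain turns out to be a prior under which the mle is hard to beat.

**THEOREM 2.1.** Let $X\sim Bi(n,p)$ with $p\in[a,b]$ and $0<a<b<1$. Under the loss $(d-p)^2$ or $(d-p)^2/\{p(1-p)\}$, the factor (1.1) is at most 2. No smaller bound holds for all $(n,a,b)$.

*Proof.* Both losses give the same risk ratios, so we use the first. Let $\pi$ be stationary for the chain $p\mapsto T(X)$ on the finite range of $T$, and let $\delta_\pi(X)=E(p\mid X)$. Both $T$ and $\delta_\pi$ are nondecreasing, the latter by the monotone likelihood ratio property. Since $T(X)$ and $p$ have the same law, the rearrangement inequality gives $E(T\delta_\pi)\ge E(p\delta_\pi)$, and so $E(T-\delta_\pi)^2\le E(p-\delta_\pi)^2$. Therefore
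$$0<r(T,\pi)=r(\delta_\pi,\pi)+E(T-\delta_\pi)^2\le2r(\delta_\pi,\pi),$$
which proves the bound.

For sharpness, take $n=1$ and $p=\frac12+y$ with $|y|\le w$. The mle has risk $w^2+y^2-4wy^2\ge(2-4w)y^2$, while the constant rule $\frac12$ has risk $y^2$. Let $w\to0$. ∎

*2.2 Stationary Priors in General*

In several dimensions, entropy takes the place of monotonicity. Let $K_0\subset K$ be finite. Suppose we have a rule, possibly randomized, that produces $\theta^+\in K_0$ from $\theta\in K_0$ and a sample $Z\sim P_\theta$. The resulting finite chain has a stationary law $\pi$. Generate in turn
$$\theta\sim\pi,\qquad Z\sim P_\theta,\qquad \theta^+,\qquad Y\sim P_{\theta^+}. \tag{2.1}$$
Let $\tilde Z\sim P_\theta$ be a further sample, independent of everything else given $\theta$. We use $H$, $I$ and $D$ for entropy, mutual information and Kullback–Leibler divergence. By stationarity,
$$h:=H(Z\mid\theta)=H(Y\mid\theta^+).$$

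**LEMMA 2.2.** (a) $H(Z\mid Y)\ge h$. (b) $I(Z;Y\mid\theta)\le H(\tilde Z\mid Y)-h$.

*Proof.* The samples $Z,\tilde Z,Y$ have the same marginal law. Hence $H(Z\mid Y)=H(Y\mid Z)\ge H(Y\mid Z,\theta,\theta^+)=h$. Similarly, $H(Y\mid\theta)=H(Y\mid\theta,\tilde Z)\le H(Y\mid\tilde Z)=H(\tilde Z\mid Y)$, while $H(Y\mid\theta,Z)\ge h$. ∎

We shall combine (b) with the Donsker–Varadhan inequality. For a random element $W$ and a function $\Phi$,
$$\sum_zP_\theta(z)e^{\Phi(z,\theta,w)}\le1\ \text{ for all }(\theta,w)\quad\Longrightarrow\quad E\Phi(Z,\theta,W)\le I(Z;W\mid\theta). \tag{2.2}$$
The following standard facts are verified in Section 6.1.

**LEMMA 2.3.** Let $\theta,\nu$ be parameters and let $L=L(\theta,\nu)$.

(a) $D(P_\theta\|P_\nu)=\sum_c\theta_c\log(\theta_c/\nu_c)\ge L$, and $1-L/2\le\sum_z\sqrt{P_\theta(z)P_\nu(z)}\le e^{-L/2}$.

(b) If $s=(1-t)\theta+t\nu$ with $0<t\le\frac12$, then $\rho(\theta,\nu)\le(2/t)\rho(\theta,s)$ and $D(P_\theta\|P_s)\le2tL$.

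(c) If $L\le1$, then $R(\theta,\delta)+R(\nu,\delta)\ge L/16$ for every $\delta$.

**REMARK 2.4.** Eaton [5] linked admissibility to the recurrence of a different chain, built from posterior draws. Kur, Putterman and Rakhlin [7] locate a favourable parameter value by a fixed point theorem. Our fixed point is a distribution.

## 3. BOUNDS ON THE IMPROVEMENT

*3.1 Expected Counts Bounded Below*

**THEOREM 3.1.** Suppose that $\lambda=\lambda(K)>0$, and let $\kappa=\kappa(K)$. For every $0<\varepsilon\le1$,
$$\Lambda\le C\varepsilon^{-4}\left(\kappa^\varepsilon+\frac1\lambda\right).$$
In particular, $\Lambda\le C(\kappa+1/\lambda)$ and $\Lambda\le C(1+1/\lambda)\log^4(e\kappa)$.

The special cases correspond to $\varepsilon=1$ and $\varepsilon=1/\log(e\kappa)$. It is convenient to halve $\varepsilon$ in the proof. We thus take $0<\varepsilon\le\frac12$, put
$$\beta=1+\varepsilon,\qquad B=\kappa^{2\varepsilon}+1/\lambda,\qquad \omega(y)=e^y-1-y,\qquad \psi(y)=\int_0^{|y|}\min(w,1)\,dw,$$
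and show that $\Lambda\le C\varepsilon^{-4}B$.

We need two lemmas, proved in Sections 6.2 and 6.3. The first applies the sequential coupling of Marton [9] at the level of cell counts.

**LEMMA 3.2.** Let $\nu$ be a parameter with positive entries. Let $Z$ have an arbitrary law on the sample space, with divergence $D$ from $P_\nu$. From $Z$ and independent randomization one can construct $Z'\sim P_\nu$, with counts $N'$, such that
$$E\sum_cy_c(N_c-N'_c)\le\left(1-\frac\varepsilon3\right)D+E\sum_c\left\{\nu_c\,\omega(\beta y_c)+\frac{3y_c^2}{\varepsilon}\right\}$$
for every bounded random vector $y$ that is conditionally independent of $Z'$ given $Z$.

**LEMMA 3.3.** (a) If $w,w'\ge\lambda$, then $\log^2(w/w')\le4(\sqrt w-\sqrt{w'})^2/\lambda$.

(b) Let $|u|\le\log\kappa$. Suppose that either $u\ge0$ and $\zeta\ge(1-\varepsilon)u$, or $u<0$ and $\zeta\le u/2$. Then $\omega(\beta u)\le C\varepsilon^{-1}\kappa^{2\varepsilon}(e^{\zeta/2}-1)^2$.

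(c) If $w>0$ and $x=\log(0.9+0.1w)$, then $x>-1/8$ and $x-0.1\log w\ge\psi(x)/2$.

*Proof of Theorem 3.1.*

**Step 1: the prior.** Put $\gamma=B/\varepsilon$. Given $(\theta,Z)$, let $v$ maximize
$$\ell(w,Z)-\ell(\theta,Z)-\gamma L(w,\theta)$$
over $w\in K$, and let $F(\theta)$ be the $P_\theta$-expectation of the maximum. The function $F$ measures how much likelihood can be gained near $\theta$. It plays the role of the localized Gaussian width in [3] and [4]. We never need to estimate it, because it will cancel by stationarity.

Fix $\eta>0$ and a finite $K_0\subset K$ such that every point of $K$ is within loss $\eta$ of $K_0$. Define
$$s=0.9\,v+0.1\,T(Z),$$
and let $\theta^+$ be a point of $K_0$ nearest to $s$. Construct (2.1) for this rule. Finally, using only $Y$ and fresh randomization, draw $\nu$ from the posterior law of $\theta^+$ given $Y$.

The pairs $(\nu,Y)$ and $(\theta^+,Y)$ have the same law. Hence $\nu\sim\pi$, and the triangle inequality gives, for every rule $\delta$,
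$$M:=EL(s,\nu)\le2\eta+2EL(\theta^+,\nu)\le2\eta+8r(\delta,\pi). \tag{3.1}$$
Our aim is to bound $r(T,\pi)$ in terms of $M$. Set
$$x_c=\log\frac{s_c}{v_c},\qquad y_c=\log\frac{s_c}{\nu_c},\qquad u_c=\log\frac{\nu_c}{\theta_c},$$
$$J=E\{\ell(\theta,Z)-\ell(\nu,Z)\}=-E\sum_cN_cu_c,\qquad Q=ED(P_\theta\|P_\nu)=-E\sum_c\theta_cu_c .$$
Since $\nu$ is generated from $Y$, Lemma 2.2(a) gives $H(Z\mid\nu)\ge H(Z\mid Y)\ge h$. Consequently
$$0\le ED\big(\operatorname{law}(Z\mid\nu)\,\|\,P_\nu\big)=-H(Z\mid\nu)-E\ell(\nu,Z)\le J. \tag{3.2}$$
In the same way, Lemma 2.2(b) gives
$$I(Z;\nu\mid\theta)\le I(Z;Y\mid\theta)\le H(\tilde Z\mid\nu)-h\le-E\ell(\nu,\tilde Z)-h=Q. \tag{3.3}$$

**Step 2: cancellation of $F$.** Apply Lemma 3.2 conditionally on $\nu$, with the vector $y$ just defined. By (3.2), Lemma 3.3(a), and Lemma 3.3(b) with $u=\zeta=y_c$,
$$E\sum_cy_c(N_c-N'_c)\le(1-\varepsilon/3)J+C\gamma M .$$
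Given $\nu$, the sample $Z'$ has law $P_\nu$, and $s\in K$ is a candidate in the maximum that defines $F(\nu)$. Thus
$$EF(\nu)\ge E\sum_cy_cN'_c-\gamma M\ge E\sum_cy_cN_c-(1-\varepsilon/3)J-C\gamma M .$$
On the other hand, $\sum_cy_cN_c=\ell(s,Z)-\ell(\nu,Z)$, so that
$$E\sum_cy_cN_c=E\{\ell(s,Z)-\ell(v,Z)\}+EF(\theta)+\gamma EL(v,\theta)+J .$$
Since $\ell(T,Z)\ge\ell(v,Z)$, Lemma 3.3(c) with $w=T_c/v_c$ gives
$$\ell(s,Z)-\ell(v,Z)\ge\tfrac12\sum_cN_c\psi(x_c).$$
Now $EF(\nu)=EF(\theta)$, and the last three displays yield
$$\tfrac12E\sum_cN_c\psi(x_c)+\gamma EL(v,\theta)+\frac\varepsilon3J\le C\gamma M .$$
All three terms are nonnegative, so
$$E\sum_cN_c\psi(x_c)\le\frac{CBM}{\varepsilon},\qquad EL(v,\theta)\le CM,\qquad J\le\frac{CBM}{\varepsilon^2}. \tag{3.4}$$

**Step 3: from observed to expected counts.** The first inequality in (3.4) gives no information about empty cells. We recover it by bounding $Q$.

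For $u\ge-1/4$, put $\phi(u)=\beta u-\log(1+\beta u)$. From $\phi'(u)=\beta^2u/(1+\beta u)$ we get
$$0\le\phi(u)\le4\psi(u)\le2u^2 .$$
Define thresholds depending only on $(\theta,\nu)$ by
$$j_c=\lceil\theta_c\,\omega(\beta u_c)/\phi(u_c)\rceil\quad\text{if }u_c\ge-\tfrac14\text{ and }u_c\ne0,$$
and $j_c=0$ otherwise. At trial $i$, give cell $c$ the positive weight
$$w_i(c)=\begin{cases}1+\beta u_c&\text{if fewer than }j_c\text{ earlier trials fell in }c,\\ e^{\beta u_c}&\text{otherwise.}\end{cases}$$
With $p_i$ the law of $Z_i$ under $P_\theta$, let
$$\Phi=\sum_i\Big[\log w_i(Z_i)-\sum_cp_i(c)\{w_i(c)-1\}\Big].$$
For fixed $(\theta,\nu)$, successive conditioning and the inequality $w\le e^{w-1}$ show that $e^\Phi$ has $P_\theta$-mean at most 1. Moreover, $\sum_ip_i(c)=\theta_c$, so
$$\Phi\ge\beta\sum_c(N_c-\theta_c)u_c-\sum_cU_c,$$
where
$$U_c=\min(N_c,j_c)\,\phi(u_c)+\theta_c\,\omega(\beta u_c)\,\mathbf 1\{N_c\ge j_c\}$$
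and the first term is read as 0 when $j_c=0$. By (2.2) and (3.3), $E\Phi\le Q$. This gives
$$\varepsilon Q\le\beta J+E\sum_cU_c. \tag{3.5}$$

We bound $U_c$ in two cases.

*(i) Suppose that $u_c\ge-1/4$ and $|x_c|\ge\varepsilon|u_c|$.* When $N_c\ge j_c$, we have $\theta_c\omega(\beta u_c)\le N_c\phi(u_c)$. Since $\psi(x/\varepsilon)\le\psi(x)/\varepsilon^2$, it follows that
$$U_c\le2N_c\phi(u_c)\le8\varepsilon^{-2}N_c\psi(x_c).$$

*(ii) Suppose that $u_c<-1/4$ or $|x_c|<\varepsilon|u_c|$.* The definition of $j_c$ gives
$$U_c\le2\theta_c\,\omega(\beta u_c)+2u_c^2 .$$
Put
$$\zeta_c=u_c-x_c=\log\frac{v_c}{\theta_c}+\log\frac{\nu_c}{s_c},\qquad d_c=(\sqrt{v_c}-\sqrt{\theta_c})^2+(\sqrt{\nu_c}-\sqrt{s_c})^2 .$$
Because $x_c>-1/8$ and $\varepsilon\le\frac12$, the pair $(u_c,\zeta_c)$ satisfies the hypothesis of Lemma 3.3(b). In particular, Lemma 3.3(a) gives $u_c^2\le4\zeta_c^2\le32d_c/\lambda$. Since $v_c/s_c\le10/9$, we also have
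$$\theta_c(e^{\zeta_c/2}-1)^2=\Big\{(\sqrt{v_c}-\sqrt{\theta_c})+\sqrt{v_c/s_c}\,(\sqrt{\nu_c}-\sqrt{s_c})\Big\}^2\le3d_c .$$
Lemma 3.3(b) now yields $U_c\le C\varepsilon^{-1}Bd_c$.

By (3.4), $E\sum_cd_c=EL(v,\theta)+M\le CM$. Inserting the two cases and (3.4) into (3.5), we obtain
$$Q\le C\varepsilon^{-4}BM. \tag{3.6}$$

**Step 4: conclusion.** Lemma 2.3(b) gives $\rho(v,T)\le20\rho(v,s)$. Therefore
$$\rho(\theta,T)\le21\rho(\theta,v)+20\rho(\theta,\nu)+20\rho(\nu,s).$$
Since $EL(\theta,\nu)\le Q$, it follows from (3.1), (3.4) and (3.6) that, for every $\delta$,
$$r(T,\pi)\le C\varepsilon^{-4}B\,\{r(\delta,\pi)+\eta\}. \tag{3.7}$$

The number $r_0=\min_{\theta\in K}R(\theta,T)$ is positive. Indeed, all samples have positive probability, so zero risk at $\theta$ would force $T\equiv\theta$. Then $P_\theta\ge P_w$ pointwise for every $w\in K$, and $K$ would be a single point.

If $AR(\cdot,\delta)\le R(\cdot,T)$ on $K$, dividing (3.7) by $r(T,\pi)$ gives $1\le C\varepsilon^{-4}B(1/A+\eta/r_0)$. Let $\eta\to0$. ∎

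*3.2 Arbitrary Convex Constraints*

We now allow expected counts to be arbitrarily small or zero.

**THEOREM 3.4.** For every compact convex $K$ with more than one point, $\Lambda\le C\min\{n,\sqrt k\}$.

The proof uses the following lemma, established in Section 6.4.

**LEMMA 3.5.** For each $b>0$ and $d\in[0,\infty)^k$ there is a function $q_d\ge0$ with $\sum_zq_d(z)\le1$ such that, for all $\theta$ and $z$,
$$P_\theta(z)\le q_d(z)\exp\{bL(\theta,d)+3k/b\}.$$

*Proof of Theorem 3.4.* If the $\rho$-diameter of $K$ is at most 1, Lemma 2.3(c) applied to a diametral pair gives $\Lambda\le32$. Assume from now on that the diameter exceeds 1. Then $K$ contains a pair with $L=1$, and since $R(\cdot,T)\le2n$, the same lemma gives $\Lambda\le64n$.

**Step 1: the prior.** Take a finite subset of $K$ within $\rho$-distance 1 of every point of $K$. By convexity, each of its points has a partner in $K$ at distance exactly $1/2$. Let $K_0$ consist of these points and their partners.

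Put $t=1/512$ and $s=(1-t)\theta+tT(Z)$. Find the point of the original subset nearest to $s$, and let $\theta^+$ be that point or its partner, with probability $1/2$ each. Construct (2.1), and fix a rule $\delta$. Lemma 2.3(c) and the bound $\rho(s,\theta^+)\le3/2$ give
$$r(\delta,\pi)\ge\frac1{128},\qquad M:=EL(s,\delta(Y))\le\frac92+2r(\delta,\pi)\le Cr(\delta,\pi). \tag{3.8}$$

**Step 2: an information bound.** We have $H(\tilde Z\mid Y)\le-E\log q_{\delta(Y)}(\tilde Z)$. Apply Lemma 2.2(b), and then Lemma 3.5 at the parameter $s$. Since $\tilde Z$ and $s$ are independent given $\theta$,
$$I:=I(Z;Y\mid\theta)\le ED(P_\theta\|P_s)+bM+3k/b .$$
Using Lemma 2.3(b) and optimizing over $b$, we get
$$I\le2t\,r(T,\pi)+2\sqrt{3kM}. \tag{3.9}$$

**Step 3: the risk of the mle.** Let $\hat T\in K$, a function of $(\theta,Y)$, minimize $L(\hat s,\delta(Y))$, where $\hat s=(1-t)\theta+t\hat T$. Then $L(s,\hat s)\le4L(s,\delta(Y))$. As in van de Geer [10], we pass to the midpoints
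$$\mu=(\theta+T)/2,\qquad \hat\mu=(\theta+\hat T)/2 .$$
Coordinatewise, $\mu-\hat\mu=(s-\hat s)/(2t)$, $\mu\ge s/2$ and $\hat\mu\ge\hat s/2$. Hence
$$W:=EL(\mu,\hat\mu)\le2M/t^2 .$$

Let $\chi^2=\sum_{\theta_c>0}(N_c-\theta_c)^2/\theta_c$, so that $E\chi^2\le k$. Use $\log w\le2(\sqrt w-1)$ and write $N_c=(N_c-\theta_c)+(\theta_c-\hat\mu_c)+\hat\mu_c$. This gives
$$\ell(\mu,Z)-\ell(\hat\mu,Z)\le2\sum_{\hat\mu_c>0}\frac{N_c}{\sqrt{\hat\mu_c}}\big(\sqrt{\mu_c}-\sqrt{\hat\mu_c}\big)\le\{3\chi+5\rho(\theta,\hat\mu)\}\,\rho(\mu,\hat\mu).$$
Here the first two parts of $N_c$ are handled by the Cauchy–Schwarz inequality and $\hat\mu\ge\theta/2$. The third contributes $-L(\mu,\hat\mu)\le0$.

Let $V=EL(\theta,\hat\mu)$. By Lemma 2.3(a), inequality (2.2) applies to
$$\Phi=\tfrac12\{\ell(\hat\mu,Z)-\ell(\theta,Z)+L(\theta,\hat\mu)\}.$$
Concavity gives $\ell(\mu,Z)\ge\ell(\theta,Z)$, and therefore
$$V\le2I+E\{\ell(\mu,Z)-\ell(\hat\mu,Z)\}\le2I+3\sqrt{kW}+5\sqrt{VW}.$$
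It follows that $V\le4I+6\sqrt{kW}+25W$. By Lemma 2.3(b) and (3.9),
$$r(T,\pi)\le16EL(\theta,\mu)\le32(V+W)\le256t\,r(T,\pi)+C(\sqrt{kM}+M).$$
Since $256t=1/2$, (3.8) now gives $r(T,\pi)\le C\sqrt k\,r(\delta,\pi)$, with $r(\delta,\pi)>0$. ∎

## 4. LARGE IMPROVEMENTS TO THE MLE

*4.1 Two Polytopes*

Each parameter space below is a thin neighbourhood of a line segment indexed by $\tau\in[-1,1]$. It is just thick enough to let the occupied cells be raised to a fixed ceiling, whatever the value of $\tau$. The likelihood then loses almost all of its information about $\tau$, and a few exceptional observations decide the mle. A moment estimator still uses the whole sample.

**THEOREM 4.1.** Consider one multinomial sample with $n\ge8$ and $k\ge32n$. There is a polytope $K$, on which all cell probabilities lie in $[1/(2k),3/(2k)]$, and a rule $\delta$ with values in $K$, such that for every mle $T$ and every $\theta\in K$,
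$$R(\theta,T)\ge\frac n{2560},\qquad R(\theta,\delta)\le2+\frac{3n^2}k .$$

*Proof.* Put $\alpha=n/k\le1/32$. Give $\lfloor k/2\rfloor$ cells the sign $\sigma_c=1$, equally many the sign $-1$, and any remaining cell the sign 0. Let
$$b_c(\tau)=\alpha(1+\sigma_c\tau/2).$$
Mark $j=\lfloor k/n\rfloor$ cells of each nonzero sign. Let $K$ consist of the vectors $\theta\in[\alpha/2,3\alpha/2]^k$ with sum $n$ such that, for some $\tau\in[-1,1]$,
$$\theta_c=b_c(\tau)\ \text{ on the marked cells},\qquad \|\theta-b(\tau)\|_1\le2n\alpha .$$
The marked cells determine $\tau$ as an affine function of $\theta$, so $K$ is a polytope.

Fix the data and a value of $\tau$. Starting from $b(\tau)$, raise every occupied unmarked cell to $3\alpha/2$. This adds at most $n\alpha$. At least $\lfloor k/2\rfloor-j-n\ge2n$ unmarked empty cells have $b_c(\tau)\ge\alpha$, and the added mass can be removed from them without leaving $K$. Thus the likelihood, maximized for given $\tau$, depends on $\tau$ only through the marked cells.

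By symmetry, suppose that the true $\tau$ is at most 0. Since $1/2\le j\alpha\le1$, the probability that exactly one trial falls in a marked cell, and that this cell is positive, is at least
$$\tfrac14(1-2/n)^{n-1}\ge\tfrac1{40}.$$
On this event every mle has $\hat\tau=1$, and
$$\|\theta-T\|_1\ge\alpha(k-1)/2-4n\alpha\ge n/4 .$$
The Cauchy–Schwarz inequality gives $L(\theta,T)\ge\|\theta-T\|_1^2/(4n)\ge n/64$, which proves the first bound.

For the second, let $k'=\sum_c\sigma_c^2$. Let $\tilde\tau$ be $2\sum_c\sigma_cN_c/(\alpha k')$ truncated to $[-1,1]$, and put $\delta=b(\tilde\tau)$. The statistic $\sum_c\sigma_cN_c$ has variance at most $n$ and mean within $2n\alpha$ of $\alpha k'\tau/2$. Hence
$$E(\tilde\tau-\tau)^2\le4(n+4n^2\alpha^2)/(\alpha k')^2 .$$
Also $L(\theta,\delta)\le\|\theta-\delta\|_2^2/(2\alpha)$, $\|\theta-b(\tau)\|_2^2\le2n\alpha^2$, and $\alpha k'\ge n/2$. Therefore
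$$R(\theta,\delta)\le2n\alpha+\frac{\alpha k'}4E(\tilde\tau-\tau)^2\le2n\alpha+2+8n\alpha^2\le2+3n\alpha .\qquad∎$$

**THEOREM 4.2.** Let $m\ge64$ be even, and put $\alpha=1/(10\sqrt m)$. For $m+1$ independent Bernoulli trials there is a polytope of success probabilities in $[\alpha,1-\alpha]^{m+1}$ on which every mle has risk at least $\sqrt m/1200$ everywhere, while a rule with values in the polytope has risk at most 11 everywhere.

The proof is deferred to Section 6.5.

*4.2 The Exact Orders*

**COROLLARY 4.3.** Under the loss $L$, the supremum of $\Lambda$ over each of the following classes of problems has the stated order. Throughout, $K$ ranges over compact convex sets with more than one point, and $k\ge2$.

(a) All sampling schemes with $k$ cells and all $K$:
$$\sup\Lambda\asymp\sqrt k .$$

(b) The same class, restricted by $\lambda(K)\ge\lambda>0$ and $\kappa(K)\le\kappa$, where $\kappa\ge3$ is fixed:
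$$\sup\Lambda\asymp\min\{\sqrt k,\ 1+1/\lambda\}.$$
In this part the constants may depend on $\kappa$.

(c) One multinomial sample of given size $n$, with all cell probabilities in $[1/(2k),3/(2k)]$:
$$\sup\Lambda\asymp\min\{n,\ 1+k/n\}.$$

(d) $m$ binomial samples of arbitrary sizes, with proportions in a convex subset of $[a,1-a]^m$, where $0\le a<1/2$:
$$\sup\Lambda\asymp\min\{\sqrt m,\ 1/a\}.$$

*Proof.* The upper bounds follow from Theorem 3.4 and from Theorem 3.1 with $\varepsilon=1$. In (c) we have $\kappa(K)\le3$ and $\lambda(K)\ge n/(2k)$. In (d) we have $k=2m$ and, when $a>0$, $\lambda(K)\ge a$ and $\kappa(K)\le1/a$.

Theorem 4.1 gives $\Lambda\ge\min\{n,k/n\}/12800$, which proves the lower bound in (c). For (a), take $n=\lceil\sqrt k\rceil$. For (b), take $n=\lceil\max\{\sqrt k,2\lambda k\}\rceil$. For (d), apply Theorem 4.2 with the largest even integer not exceeding $\min\{m-1,1/(100a^2)\}$, and fix the unused proportions at $1/2$. Whenever the size conditions of Theorem 4.1 or 4.2 fail, the claimed order is bounded by a constant, and $\Lambda\ge1$ suffices. ∎

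**REMARK 4.4.** The information-normalized loss of [8] extends to $L^*(\theta,d)=\sum_c(d_c-\theta_c)^2/\theta_c$. We always have $L\le L^*$, and $L^*\le4\kappa L$ when $\theta,d\in K$. The rule of Theorem 4.1 takes values in $K$, so parts (b) and (c) also hold under $L^*$.

## 5. DISCUSSION AND CONCLUSIONS

For a single proportion in $[a,b]\subset(0,1)$, no rule reduces the quadratic risk of the mle everywhere by more than one half. For tables in which each cell probability is known up to a fixed factor, the worst case is governed by the smallest expected count. If that count is at least 1, the mle is admissible up to a constant, for every convex constraint and in every dimension. Without a prior bound on the ratios, the same count condition gives $\kappa\le n$, and hence $\Lambda\le C\log^4(en)$.

Sparse tables can behave very differently. With $k=n^2$ and $n\ge32$ in Theorem 4.1, the risk per observation of the mle stays above a positive constant at every parameter value. A simple rule attains $5/n$ at every parameter value. This happens although all cell probabilities are within a factor 3 of each other.

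The upper bounds concern uniform improvement. They do not assert that the mle is nearly minimax, nor do they exclude large gains on part of $K$. The polytopes of Section 4 were built for the purpose, and familiar constraints may be much more benign. We have not optimized the constants, and we do not know whether the dependence on $\kappa$ in Theorem 3.1 can be removed.

## 6. APPENDIX

*6.1 Proof of Lemma 2.3*

(a) The first inequality follows from $\log w\ge2(1-w^{-1/2})$ and $\sum\theta_c=\sum\nu_c$. If $L_g$ is the contribution of group $g$ to $L$, then
$$\sum_z\sqrt{P_\theta(z)P_\nu(z)}=\prod_g\{1-L_g/(2n_g)\}^{n_g},$$
which lies between $1-L/2$ and $e^{-L/2}$.

(b) In each cell, $|s_c-\theta_c|=t|\nu_c-\theta_c|$ and $\sqrt{s_c}+\sqrt{\theta_c}\le2(\sqrt{\nu_c}+\sqrt{\theta_c})$. This gives the first claim. The second follows from
$$D(P_\theta\|P_s)\le\sum_{s_c>0}\frac{(s_c-\theta_c)^2}{s_c},\qquad s_c\ge\frac t2(\sqrt{\theta_c}+\sqrt{\nu_c})^2 .$$

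(c) This is Le Cam's two-point argument. For every $d$ we have $L(\theta,d)+L(\nu,d)\ge L/2$. By (a),
$$\sum_z\min\{P_\theta(z),P_\nu(z)\}\ge\tfrac12\Big(\sum_z\sqrt{P_\theta(z)P_\nu(z)}\Big)^2\ge\tfrac18 .\qquad∎$$

*6.2 Proof of Lemma 3.2*

Let $p_i$ be the law of trial $i$ under $P_\nu$. Let $q_i$ be the actual conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$. Regard both as vectors in $\mathbb R^k$. Then $\sum_ip_i=\nu$ and $E\sum_iD(q_i\|p_i)=D$.

Put $\alpha_i=\{1-p_i(Z_i)/q_i(Z_i)\}_+$. Given $Z$, and independently for each $i$, set $Z'_i=Z_i$ with probability $1-\alpha_i$. Otherwise draw $Z'_i$ from the probability vector $r_i$ proportional to $(p_i-q_i)_+$. Given the pasts of both sequences, $Z'_i$ has law
$$\min(p_i,q_i)+(p_i-q_i)_+=p_i,$$
so $Z'\sim P_\nu$. The inequality $w-1-\log w\ge(1-w)_+^2/2$, applied to $w=p_i(c)/q_i(c)$ and averaged under $q_i$, gives $E\sum_i\alpha_i^2\le2D$.

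Let $\mathbf e_c$ denote the unit vectors. We have $E(N-N'\mid Z)=\sum_i\xi_i$, where $\xi_i=\alpha_i(\mathbf e_{Z_i}-r_i)$. These vectors satisfy
$$E(\xi_i\mid Z_1,\dots,Z_{i-1})=q_i-p_i,\qquad \|\xi_i\|_2^2\le2\alpha_i^2 .$$
By orthogonality of martingale differences,
$$E(N-N'\mid Z)=\sum_i(q_i-p_i)+\Xi,\qquad E\|\Xi\|_2^2\le4D .$$

For every vector $y$, the variational inequality for relative entropy and $\log w\le w-1$ give
$$\beta\langle y,q_i-p_i\rangle\le D(q_i\|p_i)+\sum_cp_i(c)\,\omega(\beta y_c).$$
This holds pointwise, so $y$ may depend on the whole sample. Summing over $i$ and using the conditional independence, we obtain
$$E\langle y,N-N'\rangle\le\frac D\beta+E\sum_c\nu_c\,\omega(\beta y_c)+2\sqrt{D\,E\|y\|_2^2}.$$
Finally, $1/\beta\le1-2\varepsilon/3$, and the last term is at most $\varepsilon D/3+3E\|y\|_2^2/\varepsilon$. ∎

*6.3 Proof of Lemma 3.3*

(a) Apply the mean value theorem to $2\log$ on $[\sqrt\lambda,\infty)$.

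(b) We always have $|\zeta|\ge|u|/2$. There are three cases.

- If $|u|\le1$, then $\omega(\beta u)\le Cu^2\le C(e^{\zeta/2}-1)^2$.
- If $u<-1$, then $(e^{\zeta/2}-1)^2\ge(1-e^{-1/4})^2$, while $\omega(\beta u)\le2\log\kappa\le\kappa^{2\varepsilon}/\varepsilon$.
- If $u>1$, then $\zeta\ge1/2$, and $\omega(\beta u)\le e^{(1+\varepsilon)u}\le\kappa^{2\varepsilon}e^\zeta\le C\kappa^{2\varepsilon}(e^{\zeta/2}-1)^2$.

(c) We have $x>\log0.9>-1/8$ and $w=1+10(e^x-1)$. As a function of $x$, the quantity $x-0.1\log w$ vanishes at 0 and has derivative
$$\frac{9(e^x-1)}{1+10(e^x-1)} .$$
For $x\ge0$ this is at least $9x/(1+10x)\ge\frac12\min(x,1)$. For $\log0.9<x<0$ it is negative, with absolute value at least $9(1-e^x)\ge8|x|$. Integration gives the claim. ∎

*6.4 Proof of Lemma 3.5*

For a sample $z$ with counts $N_c$, and for $y\in\mathbb R^k$, define
$$f_z(y)=\prod_g(e/n_g)^{n_g/2}\prod_c|y_c|^{N_c}e^{-y_c^2/2}.$$
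Then $f_z(\sqrt\theta)^2=P_\theta(z)$. Writing $S_g=\sum_{c\in g}y_c^2$, we also have
$$\sum_zf_z(y)^2=\prod_g(eS_g/n_g)^{n_g}e^{-S_g}\le1 .$$
Let $\xi$ be standard normal in $\mathbb R^k$, and put $q_d(z)=Ef_z(\sqrt d+b^{-1/2}\xi)^2$. Its sum over $z$ is at most 1.

For an integer $j\ge0$, the function $f(w)=|w|^je^{-w^2/2}$ satisfies
$$f''/f=j(j-1)/w^2+w^2-(2j+1)\ge-3\qquad(w\ne0).$$
At 0 it is twice continuously differentiable unless $j=1$, in which case it has a convex corner. Thus $f''\ge-3f$ in the sense of distributions. By the heat equation, $e^{3t/2}Ef(w+\sqrt t\,\xi_1)$ is nondecreasing in $t$. Multiplying over coordinates gives
$$f_z(\sqrt\theta)\le e^{3k/(2b)}\,Ef_z(\sqrt\theta+b^{-1/2}\xi).$$

Now move the centre of the normal law from $\sqrt\theta$ to $\sqrt d$ and apply the Cauchy–Schwarz inequality. The likelihood ratio has second moment $e^{bL(\theta,d)}$, so
$$\{Ef_z(\sqrt\theta+b^{-1/2}\xi)\}^2\le q_d(z)\,e^{bL(\theta,d)} .$$
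This is the Euclidean case of Wang's [11] Harnack inequality. The last two displays prove the lemma. ∎

*6.5 Proof of Theorem 4.2*

Let the trials be $X_0,\dots,X_m$, with success probabilities $p_0,\dots,p_m$. Choose signs $\sigma_1,\dots,\sigma_m\in\{-1,1\}$ with sum zero, and put $b_j(\tau)=\alpha(2+\sigma_j\tau)$. The polytope is given by
$$p_0=\tfrac12+\tfrac\tau4,\quad|\tau|\le1,\qquad b_j(\tau)\le p_j\le4\alpha\ \ (j\ge1),\qquad \sum_{j\ge1}\{p_j-b_j(\tau)\}\le1 .$$

Let $S=\sum_{j\ge1}X_j$. Since $ES\le0.4\sqrt m$, the event $S\le2\sqrt m$ has probability at least $4/5$. On this event $3\alpha S\le1$. For given $\tau$, the likelihood is then maximized exactly by taking $p_j=4\alpha$ at the successes and $p_j=b_j(\tau)$ at the failures.

The failures contribute $\sum_{j\ge1}(1-X_j)\log\{1-b_j(\tau)\}$ to the resulting log-likelihood. Pairing opposite signs in the sum over all $j$, and then removing the successes, we see that the derivative of this contribution is at most
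$$\frac{m\alpha^2}{(1-3\alpha)^2}+\frac{\alpha S}{1-3\alpha}<\frac13$$
in absolute value. The term due to $X_0$ has derivative of sign $2X_0-1$ and absolute value at least $1/3$. Hence the mle has $\hat\tau=2X_0-1$.

Since $X_0$ is independent of $S$, with probability at least $1/5$ we have both $S\le2\sqrt m$ and $\hat\tau\tau\le0$, where $\tau$ is the true value. At least $m/2-S\ge m/4$ failures then have $\sigma_j=-\hat\tau$. For each of them, the estimate is $\alpha$ and the true probability is at least $2\alpha$. The risk of the mle is therefore at least
$$\frac15\cdot\frac m4\cdot\alpha(\sqrt2-1)^2\ge\frac{\sqrt m}{1200}.$$

For the competitor, let $\tilde\tau$ be $\sum_{j\ge1}\sigma_jX_j/(\alpha m)$ truncated to $[-1,1]$. Estimate $p_0$ by $\frac12+\frac{\tilde\tau}4$ and $p_j$ by $b_j(\tilde\tau)$. Before truncation, the variance is at most $4/(\alpha m)$ and the absolute bias is at most $\min\{3,1/(\alpha m)\}$. Thus
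$$E(\tilde\tau-\tau)^2\le7/(\alpha m).$$
Trial 0 contributes at most 1 to the loss. Each trial $j\ge1$ contributes at most $\{p_j-b_j(\tilde\tau)\}^2/(2\alpha)$. Since $\sum_j\{p_j-b_j(\tau)\}^2\le3\alpha$, the risk is at most
$$1+3+\alpha m\,E(\tilde\tau-\tau)^2\le11 .\qquad∎$$
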